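# The Aging Law of Delayed Information for Arbitrary Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A report on a Markov world loses value while it waits to be used. The known aging trichotomy gives the rate of this loss for smooth and for finite-action payoffs on a finite chain, under non-degeneracy conditions on the slowest mode. We determine the loss for arbitrary convex payoffs, by showing that the modes of the chain can be priced one at a time.

First, in a reversible chain, the best noisy one-bit reading of a single eigenfunction at delay $d$ is worth at most the full state at delay $d$, and at least the full state at delay $d+\tau$. No constant factor is lost and the number of states does not enter. The shift $\tau$ is comparable to the uniform mixing time and is optimal for every chain. Second, without reversibility, the lower decay exponent is the infimum over modes of the mode's rate times the order of flatness of the payoff along it. For semialgebraic, analytic and similar payoffs we obtain exact first-order asymptotics, with no condition on multiplicities, phases or Jordan blocks. Third, the same asymptotic law governs the envelope of the value of a noisy report, and so covers hidden Markov worlds.

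## 1 Introduction

The value of a signal, in the sense of Howard (1966) and DeGroot (1962), is the Jensen gap of a convex payoff $\Phi$: the expected payoff at the posterior minus the payoff at the prior. Suppose the signal is the state of a stationary Markov chain and the action is taken $d$ steps later. The gap becomes a function $\mathcal V_\Phi(d)$ of the delay. How does it decay when $\Phi$ is arbitrary?

The closest result is the aging trichotomy of Szpankowski (2026, Theorem 3, and Theorem 8 for non-reversible chains). Let a finite chain have second eigenvalue $\lambda_2$, and put $\mu=\log(1/|\lambda_2|)$. The trichotomy gives exponent $2\mu$ for $C^2$ payoffs. With finitely many actions, it gives exponent $\mu$ if there is a tie at the prior and a finite deadline if there is none. Both exponents require the payoff to respond to the slowest mode, and the second is established for a simple leading eigenvalue or conjugate pair. Remark 4 of that paper exhibits a convex payoff outside the three classes, and suggests that the exponent can fail to exist even with finitely many actions.

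The same three regimes appear for general weak signals in De Lara and Gossner (2020), as flexible, undecided and confident agents. Convergence rates for $f$-divergences are studied by Makur and Zheng (2015). Szpankowski and Vaccaro (2026) find the decay of mutual information in hidden Markov sources, again under spectral non-degeneracy. Shisher and Sun (2022) study when a general loss is monotone in the age of the data.

The known rates come from a first- or second-order description of the payoff at the prior. A general convex function can be kinked along one mode, flat to high order along a second, and have no definite order along a third. We use convexity in place of an expansion. A stale posterior is a convex combination of beliefs that are each displaced along one mode. Conversely, each such displacement can be produced by garbling a slightly fresher report, in the sense of Blackwell (1953). The value is therefore controlled by the second differences of $\Phi$ along individual modes.

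**Contributions.**

(i) A non-asymptotic two-sided law for every decision in a reversible chain with finite uniform mixing time, with the optimal time shift (Section 3). It locates every deadline and classifies the possible aging curves.

(ii) A formula for the decay exponent without reversibility, together with the polynomial correction and the exact leading term for tame payoffs (Section 4). This covers all finite ergodic chains and also infinite ones such as the Gaussian autoregression. With finitely many actions the exponent always exists.

(iii) The extension to one-bit and noisy reports (Section 5). For ergodic hidden Markov sources this describes the envelope asked for in open problem (4) of Szpankowski (2026).

## 2 Setup

Let $(S_t)$ be a stationary Markov chain on a standard Borel space $\mathcal S$, with kernel $K$ and stationary law $\pi$. Write $S=S_0$. Inner products and norms are taken in $L^q(\pi)$, with $\|\cdot\|=\|\cdot\|_2$, and $L^2_0$ is the real mean-zero subspace. Let $P$ be the adjoint of $K$. A belief with density $1+f$ relative to $\pi$ becomes $1+Pf$ after one step. The chain is reversible if $P=K$.

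A *decision* is a countable family of rewards $r_a\in L^2(\pi)$ with $\sup_a\langle 1,r_a\rangle<\infty$. We write its payoff as a function of the displacement from the prior:
$$\Phi(f)=\sup_a\langle 1+f,r_a\rangle,\qquad f\in L^2_0 .$$
Thus $\Phi(0)$ is the payoff with no report. The decision is *bounded* if $\sup_a\|r_a\|<\infty$, in which case $\Phi$ is Lipschitz.

On a finite state space, every continuous convex function on the simplex has this form: take supporting hyperplanes at a countable dense set of interior points. Using only points near $\pi$ shows that every convex function agrees near $\pi$ with the payoff of a bounded decision. For a finite ergodic chain, asymptotic statements about bounded decisions therefore apply to all convex payoffs.

**Definition 1 (Delayed value).** A *report* is a random variable $Z$ that is conditionally independent of $(S_t)_{t\ge0}$ given $S_0$. Its value at delay $d$ is
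$$\mathcal V^Z_\Phi(d)=\mathbb E\sup_a\mathbb E[r_a(S_d)\mid Z]-\Phi(0).$$
For the perfect report $Z=S_0$ we omit the superscript, so $\mathcal V_\Phi(d)=\mathbb E\sup_aK^dr_a(S)-\Phi(0)$.

The sequence $\mathcal V_\Phi$ is non-increasing, since $\sup_aK^{d+1}r_a\le K\sup_aK^dr_a$. Let $\underline\beta_\Phi$ and $\overline\beta_\Phi$ be the lower and upper limits of $-\frac1d\log\mathcal V_\Phi(d)$, with $\log0=-\infty$. When they agree we write $\beta_\Phi$. Our basic object is the second difference
$$J(f)=\tfrac12\big(\Phi(f)+\Phi(-f)\big)-\Phi(0).$$

**Lemma 1 (Second differences).**

(i) $J$ is convex, even and non-negative, with $J(0)=0$. Hence $J(xf)\le|x|J(f)$ for $|x|\le1$, and $J(f_1+\dots+f_n)\le\max_iJ(nf_i)$.

(ii) If $|g|\le1$, $\mathbb Eg(Z)=0$ and $f(S)=\mathbb E[g(Z)\mid S]$, then $\mathcal V^Z_\Phi(d)\ge J(P^df)$.

*Proof.* Part (i) follows from the convexity of $\Phi$. For (ii), play $a$ with probability $(1+g(Z))/2$ and $a'$ otherwise. This earns $\frac12\langle1+P^df,r_a\rangle+\frac12\langle1-P^df,r_{a'}\rangle$. Take the supremum over $a$ and $a'$. $\square$

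In particular, $J(P^df)$ is the value at delay $d$ of a fair bit $Y\in\{\pm1\}$ with $\mathbb E[Y\mid S]=f(S)$.

## 3 The single-mode law

How much is lost by reading only one mode of the state? In this section $K$ is reversible and has finite uniform mixing time
$$\tau_\infty=\min\{t\ge1:\ K^t(s,\cdot)\le2\pi\ \text{ for a.e. }s\}.$$
Then $K$ is compact. Let $\lambda_k$, $k\ge2$, be its nonzero eigenvalues on $L^2_0$, in order of decreasing modulus, and fix orthonormal eigenfunctions $\psi_k$. These are bounded (Lemma 2, Appendix A). Assume $0<|\lambda_2|<1$, and put
$$\mu_k=\log(1/|\lambda_k|),\qquad c_k=\|\psi_k\|_\infty,\qquad u_k=\psi_k/c_k .$$
The $k$-th *noisy eigen-bit* is the fair bit with $\mathbb E[Y\mid S]=u_k(S)$. The supremum of the values of these bits is
$$\mathcal W_\Phi(d)=\sup_kJ\big(|\lambda_k|^du_k\big).$$
Each term involves $\Phi$ on a single line. Finally, define
$$\tau=\min\Big\{t\ge1:\ \sum_kc_k|\lambda_k|^t|\psi_k(s)|\le1\ \text{ for a.e. }s\Big\}.\tag{1}$$

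**Theorem 1 (Single-mode law).**

(i) For every decision and every $d\ge0$,
$$\mathcal V_\Phi(d+\tau)\ \le\ \mathcal W_\Phi(d)\ \le\ \mathcal V_\Phi(d).\tag{2}$$

(ii) The shift satisfies $\tau_\infty\le\tau\le3\lceil\tau_\infty/2\rceil$.

(iii) The shift is optimal for every chain and every delay. For each $d\ge0$ and $1\le t<\tau$, some decision with finitely many actions has $\mathcal W_\Phi(d)=0<\mathcal V_\Phi(d+t)$.

*Proof.* We first check that $\tau$ is finite. Let $n=\lceil\tau_\infty/2\rceil$. Lemma 2 gives $\sum_k\lambda_k^{2n}\psi_k^2\le1$ a.e. Hence $c_k\le|\lambda_k|^{-n}$ and $\sum_k\lambda_k^{2n}\le1$. By Cauchy–Schwarz,
$$\sum_kc_k|\lambda_k|^{3n}|\psi_k|\le\sum_k\lambda_k^{2n}|\psi_k|\le1,$$
so $\tau\le3n$.

(i) The right inequality is Lemma 1(ii) with $g=u_k$. For the left one, assume $\mathcal W_\Phi(d)<\infty$ and set
$$\theta_k(s)=c_k|\lambda_k|^\tau|\psi_k(s)|,\qquad\sigma_k(s)=\operatorname{sign}\big(\lambda_k^\tau\psi_k(s)\big).$$
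By (1), $\sum_k\theta_k\le1$ a.e. For $r\in L^2(\pi)$, the spectral theorem gives
$$K^{d+\tau}r(s)=\Big(1-\sum_k\theta_k(s)\Big)\langle1,r\rangle+\sum_k\theta_k(s)\,\big\langle1+\sigma_k(s)\lambda_k^du_k,\ r\big\rangle\tag{3}$$
for a.e. $s$. The series converges absolutely because $|u_k|\le1$. Apply (3) to the countably many $r_a$ and take the supremum:
$$\sup_aK^{d+\tau}r_a(s)-\Phi(0)\le\sum_k\theta_k(s)\big[\Phi(\sigma_k(s)\lambda_k^du_k)-\Phi(0)\big].$$
For any fixed action $a$, every bracket is at least $-2\|r_a\|_1-\Phi(0)$, so we may integrate term by term. Since $\mathbb E\psi_k=0$, the weight $\theta_k$ has the same integral over $\{\sigma_k=1\}$ as over $\{\sigma_k=-1\}$. Therefore
$$\mathcal V_\Phi(d+\tau)\le\sum_k(\mathbb E\theta_k)\,J(\lambda_k^du_k)\le\mathcal W_\Phi(d).$$

(ii) The upper bound was shown above. For the lower bound, take $d=0$ and $r=\mathbf 1_A$ in (3). This gives $K^\tau(s,A)\le2\pi(A)$ a.e. Letting $A$ range over a countable generating algebra yields $\tau_\infty\le\tau$.

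(iii) Since $t<\tau$, some finite sum $\sum_{k\le m}c_k|\lambda_k|^t|\psi_k|$ exceeds $1$ on a set of positive measure. Use the reward $0$ and the rewards $\sum_{k\le m}e_kc_k|\lambda_k|^{-d}\psi_k-1$ for all choices of signs $e_k$. Then
$$\Phi(f)=\Big(\sum_{k\le m}c_k|\lambda_k|^{-d}\,|\langle f,\psi_k\rangle|-1\Big)^+ .$$
This vanishes at every point $\pm|\lambda_k|^du_k$, so $\mathcal W_\Phi(d)=0$. On the other hand,
$$\mathcal V_\Phi(d+t)=\mathbb E\Big(\sum_{k\le m}c_k|\lambda_k|^t|\psi_k(S)|-1\Big)^+>0.\qquad\square$$

**Remark 1 (Uniform mixing is necessary).** In any chain, take the rewards $0$ and $\mathbf 1_A-2\pi(A)$. Every fair bit is worthless for this decision, while $\mathcal V_\Phi(t)=0$ for all $A$ only if $t\ge\tau_\infty$. So no comparison like (2) with fair bits can hold when $\tau_\infty=\infty$.

**Corollary 1 (Deadlines).** Let $D_0=\min\{d:\mathcal V_\Phi(d)=0\}$, with $\min\emptyset=\infty$. Let $\delta_k=\max\{x\in[0,1]:J(xu_k)=0\}$. For every decision,
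$$D^*\le D_0\le D^*+\tau,\qquad\text{where}\quad D^*=\sup_k\Big\lceil\frac{\log(1/\delta_k)}{\mu_k}\Big\rceil .$$

*Proof.* The maximum defining $\delta_k$ exists because $J$ is lower semicontinuous. We have $\mathcal W_\Phi(d)=0$ exactly when $|\lambda_k|^d\le\delta_k$ for all $k$, that is, when $d\ge D^*$. Apply (2). $\square$

With finitely many actions and a unique optimum $a^*$ at the prior,
$$\delta_k=\min\Big\{1,\ \min_{a\ne a^*}\frac{\langle1,r_{a^*}-r_a\rangle}{|\langle u_k,r_{a^*}-r_a\rangle|}\Big\}.$$
The deadline estimate in the trichotomy is one-sided and uses only $\mu_2$. The error in Corollary 1 does not depend on the decision.

Call two sequences $x,y$ *shift-equivalent* if for some integer $c\ge0$ we have $x(d+c)\le y(d)$ and $y(d+c)\le x(d)$ for all $d$.

**Corollary 2 (All aging curves).** Up to shift-equivalence, the value curves of bounded decisions are exactly the sequences $w\ge0$ with $w(d+1)\le|\lambda_2|\,w(d)$. In particular, every pair $\mu_2\le\underline\beta_\Phi\le\overline\beta_\Phi\le\infty$ occurs.

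*Proof.* Put $\rho=|\lambda_2|$. By (2), $\mathcal V_\Phi$ is shift-equivalent to $\mathcal W_\Phi$. By Lemma 1(i), $\mathcal W_\Phi(d+1)\le\rho\mathcal W_\Phi(d)$.

Conversely, let $w$ be given. Define $q(x)=w(d)\rho^{-d}$ on $(\rho^{d+1},\rho^d]$ and $q(x)=w(0)$ for $x>1$. This function is non-decreasing, so $H(x)=\int_0^{|x|}q$ is convex. The tangents of $H$ at the rational points of $[-2,2]$ realize $\Phi(f)=H(c_2\langle f,\psi_2\rangle)$ as a bounded decision. For this decision,
$$(1-\rho)w(d)\le\mathcal W_\Phi(d)=H(\rho^d)\le w(d).$$
Also $w(d+c)\le(1-\rho)w(d)$ once $\rho^c\le1-\rho$. So $w$ is shift-equivalent to $\mathcal V_\Phi$.

For the last claim, take $w(d)=\rho^de^{-h(d)}$ with $h\ge0$ non-decreasing. The lower and upper limits of $h(d)/d$ can be prescribed freely. $\square$

## 4 Aging in a general chain

We now drop reversibility and uniform mixing, and assume the following.

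**(A)** Some power of $K$ is Hilbert–Schmidt on $L^2(\pi)$. The spectral radius of $K$ on $L^2_0$ is less than one. Every generalized eigenfunction of $K$ with nonzero eigenvalue has finite moments of all orders.

Every finite irreducible aperiodic chain satisfies (A). So does every chain for which some $K^t(s,\cdot)$ has density in $[\frac12,\frac32]$ for all $s$. So does the scalar Gaussian autoregression, whose eigenvalues are the powers of its correlation and whose eigenfunctions are the Hermite polynomials.

**Modes.** Let $\rho$ range over the moduli of the nonzero eigenvalues of $P$ on $L^2_0$, and put $\mu_\rho=\log(1/\rho)$. Let $E_\rho$ be the real spectral subspace for the eigenvalues of modulus $\rho$. It is finite-dimensional, and on it the Jordan decomposition reads
$$P=\rho\,R\,e^{N}.$$
Here $R$ and $N$ commute, $R$ is diagonalizable with eigenvalues of modulus one, and $N$ is nilpotent of index $m_\rho$. Write the spectral projection onto $E_\rho$ as $\Pi_\rho=\sum_i\langle\cdot,f_i^*\rangle f_i$. The component of the perfect report in $E_\rho$ is the random vector $\xi_\rho=\sum_if_i^*(S)f_i$.

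**Orders of flatness.** For a finite-dimensional subspace $X\subset L^2_0$, put
$$\omega(X,\varepsilon)=\max\{J(x):x\in X,\ \|x\|\le\varepsilon\},\qquad p(X)=\liminf_{\varepsilon\downarrow0}\frac{\log\omega(X,\varepsilon)}{\log\varepsilon}\in[1,\infty].$$
Define $\bar p(X)$ in the same way with $\limsup$. By Lemma 1(i), $p(X)$ is the least of the orders along the vectors of any basis of $X$. A kink has order $1$, positive curvature has order $2$, and a locally affine payoff has order $\infty$. Set
$$p_\rho=p(E_\rho),\qquad\beta^*=\inf_\rho\,p_\rho\mu_\rho .\tag{4}$$

If $\beta^*<\infty$, the infimum is attained at finitely many moduli, which we call *critical*. In that case we say that $\Phi$ has *exact orders* if each critical $\rho$ has an integer $j_\rho\ge0$ such that, as $\varepsilon\downarrow0$,
$$\omega(N^iE_\rho,\varepsilon)\asymp\varepsilon^{p_\rho}\quad(0\le i\le j_\rho),\qquad p(N^{j_\rho+1}E_\rho)>p_\rho .$$
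We then put $\alpha=\max\{j_\rho p_\rho:\rho\text{ critical}\}$.

Call $\Phi$ *tame* if, on every finite sum of the spaces $E_\rho$, it is definable near $0$ in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and real powers. This includes payoffs that are semialgebraic or analytic near the prior, and is preserved by finite maxima, sums and real powers. Finite-action and softmax payoffs are tame. On a finite state space, so are entropy and total variation.

**Theorem 2 (Aging law).** Assume (A), and let the decision be bounded.

**(E) Exponent.** We have $\underline\beta_\Phi=\beta^*$ and $\overline\beta_\Phi\le\inf_\rho\bar p(E_\rho)\mu_\rho$. In particular, $\beta_\Phi$ exists if $\bar p(E_\rho)=p_\rho$ for some critical $\rho$.

**(O) Order.** If $\Phi$ has exact orders, then $\mathcal V_\Phi(d)\asymp d^\alpha e^{-\beta^*d}$.

**(T) Tame payoffs.** If $\Phi$ is tame and $\beta^*<\infty$, then $\Phi$ has exact orders and
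$$\mathcal V_\Phi(d)=d^\alpha e^{-\beta^*d}\big(F(R^d)+o(1)\big).\tag{5}$$
Here $R$ acts on $\bigoplus_{\rho\ge e^{-\beta^*}}E_\rho$. The function $F$, given by (12) below, is continuous and strictly positive on the compact group $\mathbb G=\overline{\{R^d:d\ge0\}}$.

**(F) Finite chains.** If $\mathcal S$ is finite, there are $c,C>0$ depending only on $K$ such that, for $d\ge|\mathcal S|$,
$$\max_\rho\omega\big(E_\rho,\,c\,d^{1-m_\rho}\rho^d\big)\le\mathcal V_\Phi(d)\le\max_\rho\omega\big(E_\rho,\,C\,d^{m_\rho-1}\rho^d\big).$$
An empty maximum is zero. A tame payoff with $\beta^*=\infty$ has a finite deadline.

*Proof outline.* Up to an exponentially small error of any prescribed rate, the posterior lies in a finite sum of the spaces $E_\rho$. For upper bounds we split it into Jordan terms and use Lemma 1(i). For lower bounds we garble the report into a bit aimed at one $E_\rho$. The bit is chosen afresh for each $d$ so as to undo the rotation $R^d$, which prevents cancellation between phases. Tameness makes the rescaled payoff converge. The complete proof is in Appendix B.

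**Reading the law.** The chain supplies the rates $\mu_\rho$, the decision supplies the orders $p_\rho$, and the smallest product wins. In a reversible chain $\alpha=0$ and $R^2=I$. Then (5) says that $e^{\beta^*d}\mathcal V_\Phi(d)$ has a positive limit along even delays and along odd delays.

The trichotomy consists of three special cases: order $2$ on the slowest mode and at least $2$ elsewhere, order $1$ on the slowest mode, and a locally affine payoff. Tameness is used only to obtain exact orders and the limit (11). In the non-degenerate $C^2$ case of the trichotomy, Taylor's formula supplies both.

**Example 1 (Two competing modes).** Let $S_t=(X_t,Y_t)$ consist of independent symmetric $\pm1$ chains with correlations $0.9$ and $0.8$. Let $x,y$ be the posterior means of the two coordinates. For $\Phi=|x|^p+|y|^q$ with $p,q\ge1$,
$$\mathcal V_\Phi(d)=0.9^{pd}+0.8^{qd}.$$
For $(p,q)=(4,2)$ the Hessian at the prior detects only the term $0.64^d$, but the leading term is $0.6561^d$. For $(p,q)=(4,1)$ the faster mode dominates.

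**Example 2 (The polynomial factor depends on the decision).** Take
$$K=\frac1{24}\begin{pmatrix}17&5&2\\3&15&6\\4&4&16\end{pmatrix},\qquad v=(1,1,-2),\qquad w=(1,-1,0).$$
Then $\pi$ is uniform, $K^dw=2^{-d}w$ and $K^dv=2^{-d}(v+\frac d2w)$. Let $\Phi(f)=|\langle f,v\rangle|^p+|\langle f,w\rangle|^q$ with $p,q\ge1$. Direct computation gives
$$\mathcal V_\Phi(d)\sim\begin{cases}\frac23\,(d/2)^p\,2^{-pd},&p\le q,\\[2pt]\frac23\,2^{-qd},&q<p.\end{cases}$$
Here $NE_{1/2}=\operatorname{span}(v)$, so $j_{1/2}=1$ exactly when $p\le q$, in agreement with (O). Note that $\alpha$ need not be an integer.

**Corollary 3 (Finitely many actions).** Assume (A). Let $\mathcal A^*$ be the set of optimal actions at the prior in a finite decision. Fix $a_0\in\mathcal A^*$ and put $v_a=r_a-r_{a_0}$ for $a\in\mathcal A^*$.

If every $v_a$ is orthogonal to every $E_\rho$, then $\beta_\Phi=\infty$. Otherwise, let $(\rho,j)$ be the lexicographically largest pair for which some $v_a$ is not orthogonal to $N^jE_\rho$. Then
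$$\mathcal V_\Phi(d)=\frac{d^j\rho^d}{j!}\Big(\mathbb E\max_{a\in\mathcal A^*}\langle N^jR^d\xi_\rho,v_a\rangle+o(1)\Big),$$
and the expectation is bounded away from zero.

*Proof.* Near $0$ we have $\Phi(f)=\Phi(0)+\langle f,r_{a_0}\rangle+\max_{\mathcal A^*}\langle f,v_a\rangle$. So $p(X)=1$ if some $v_a$ is not orthogonal to $X$, and $p(X)=\infty$ otherwise. In the first case of the corollary, $\beta^*=\infty$. In the second, $\beta^*=\mu_\rho$, $\alpha=j$, and the limit (11) is $\frac1{j!}\max_{\mathcal A^*}\langle N^j\Pi_\rho x,v_a\rangle$. Apply (E) and (T). $\square$

Thus the exponent exists for every finite decision. The gap between $\underline\beta_\Phi$ and $\overline\beta_\Phi$ suggested in Szpankowski (2026, Remark 4(iv)) does not occur. For the Gaussian autoregression with correlation $\lambda\ne0$, the exponent is $k\log(1/|\lambda|)$, where $k$ is the lowest degree in the Hermite expansions of the $v_a$.

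**Remark 2 (A spectral gap is not enough).** Consider the walk on $\{0,1,\dots\}$ that moves up with probability $q\in(0,\frac12)$ and otherwise moves down, or holds at $0$. It is reversible with a spectral gap, and $\pi(s)\propto\theta^s$ with $\theta=q/(1-q)$. For the rewards $0$ and $\frac12\pi(0)-\mathbf 1_{\{0\}}$, the payoff is affine near $0$, so all its orders are infinite. But $K^d(s,0)=0$ for $s>d$, so $\mathcal V_\Phi(d)\ge\frac12\pi(0)\theta^{d+1}$ and the decay is no faster than exponential.

## 5 One-bit and noisy reports

Szpankowski (2026, Theorem 4 and Proposition 3) shows that one bit recovers the leading term for a non-degenerate finite decision with a tie, in a reversible chain. After a time shift, one bit suffices for every decision.

**Corollary 4 (One threshold is enough).** In the setting of Theorem 1, for every decision and every $d$,
$$\sup_{k,\,x}\ \mathcal V_\Phi^{\,\mathbf 1[u_k(S)>x]}(d)\ \ge\ \mathcal V_\Phi(d+\tau).$$

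*Proof.* Play $a$ if $u_k(S)>x$ and $a'$ otherwise. Averaged over $x$ uniform on $[-1,1]$, this earns $\frac12\langle1+\lambda_k^du_k,r_a\rangle+\frac12\langle1-\lambda_k^du_k,r_{a'}\rangle$. Some $x$ does at least as well as the average. Take suprema over $a,a',k$ and use (2). $\square$

Now let $Z$ be an arbitrary report. Its value need not be monotone in $d$, so we also consider the envelope $\widehat{\mathcal V}^Z_\Phi(d)=\sup_{i\ge d}\mathcal V^Z_\Phi(i)$. The part of $E_\rho$ *visible* through $Z$ is
$$E^Z_\rho=\operatorname{span}\big\{P^i\,\Pi_\rho\,\mathbb E[g(Z)\mid S=\cdot\,]:\ i\ge0,\ g\text{ bounded},\ \mathbb Eg(Z)=0\big\}.$$
Bounded functions are dense in $L^2(\pi)$, so $E_\rho^Z=E_\rho$ for the perfect report.

**Theorem 3 (Noisy reports).** Assume (A), let the decision be bounded, and replace $E_\rho$ by $E^Z_\rho$ in the definitions of Section 4.

(i) Statements (E), (O) and (F) hold for the envelope $\widehat{\mathcal V}^Z_\Phi$. The constants in (F) may also depend on the report.

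(ii) Statement (T) holds for $\mathcal V^Z_\Phi$ itself, except that $F\ge0$ may have zeros. There is an integer $n$ such that $\max_{0\le i<n}F(R^i\gamma)>0$ for every $\gamma\in\mathbb G$. If $\mathcal V^Z_\Phi$ is non-increasing, then $F>0$ everywhere.

The proof is in Appendix B.

**Hidden Markov sources.** Let $X_t$ be emitted from a finite ergodic chain $S_t$. For $d\ge1$, a reward depending on $X_d$ can be replaced by its conditional mean given $S_d$. Taking $Z=X_0$ then gives the delayed value of the non-Markov source $(X_t)$. For tame payoffs, its oscillations to leading order are those of $F(R^d)$.

Taking $Z=(X_t)_{t\le0}$ gives a non-increasing value. On a finite alphabet, negative entropy of the emitted symbol has order $2$ or $\infty$ on every subspace. Hence $I(X_d;(X_t)_{t\le0})$ is either eventually zero or of order $d^{2j}\rho^{2d}$ for some modulus $\rho$ and integer $j$. This gives a two-sided rate without the non-degeneracy assumption of Szpankowski and Vaccaro (2026, Theorem 2).

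**Example 3 (Noise can cancel a parity).** Let $S_t=(X_t,Y_t)$ consist of independent symmetric $\pm1$ chains with correlations $\rho$ and $-\rho$. Use the rewards $\pm v$, where $v=(X+Y)/2$. The perfect report is worth $\rho^d/2$ at every delay. A fair bit $Z$ with $\mathbb E[Z\mid S]=v(S)$ is worth $|\rho^d+(-\rho)^d|/4$, which vanishes at odd delays.

**Conclusion.** The aging of a report is set by the behavior of the payoff along each mode separately. In a uniformly mixing reversible chain this holds at every delay, up to a shift comparable to the mixing time. Under (A) it gives the exponent (4) and, for tame payoffs, the expansion (5).

## AI use statement

This paper, including its proofs, was written by an AI system. The examples were computed by hand.

## Appendix

## A Spectral preliminaries

### A.1 Reversible chains

The following is the standard duality between uniform mixing and $L^2$ mixing.

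**Lemma 2.** Let $K$ be reversible with $\tau_\infty<\infty$, and let $n=\lceil\tau_\infty/2\rceil$. Then $K$ is compact and $\sum_k\lambda_k^{2n}\psi_k(s)^2\le1$ for a.e. $s$.

*Proof.* Let $Qf=Kf-\langle1,f\rangle$. The operator $Q^{\tau_\infty}$ has a kernel bounded by one in absolute value, so it is Hilbert–Schmidt. Since $Q$ is self-adjoint, $Q$ is compact, and so is $K$.

As $K$ contracts $L^\infty$, we have $\|Q^{2n}f\|_\infty\le\|f\|_1$. Hence $\|Q^nf\|^2=\langle Q^{2n}f,f\rangle\le\|f\|_1^2$, and by duality $\|Q^nf\|_\infty\le\|f\|$. Apply this to the countably many finite sums $f=\sum_kx_k\psi_k$ with rational coefficients. For a.e. $s$ and all such $x$,
$$\Big|\sum_kx_k\lambda_k^n\psi_k(s)\Big|\le\Big(\sum_kx_k^2\Big)^{1/2}.$$
This is equivalent to the claim. $\square$

### A.2 Reduction to finitely many modes

Assume (A), and fix a bounded decision and a report $Z$. An operator with a compact power has nonzero spectrum consisting of isolated eigenvalues of finite algebraic multiplicity (Dunford and Schwartz, 1958, Section VII.4). This justifies the definitions of Section 4. On $E_\rho$, the maps $R$ and $N$ are real polynomials in $P$, so they preserve $E^Z_\rho$. Also $\sup_{i\in\mathbb Z}\|R^i\|<\infty$.

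Fix a *cutoff* $\eta\in(0,1)$ that is not one of the moduli. Put
$$E=\bigoplus_{\rho>\eta}E_\rho,\qquad E^Z=\bigoplus_{\rho>\eta}E_\rho^Z,\qquad\Pi=\sum_{\rho>\eta}\Pi_\rho,\qquad\xi^0=\sum_{\rho>\eta}\xi_\rho,\qquad\xi=\mathbb E[\xi^0\mid Z].$$
The spectral radius formula gives $\|P^d(I-\Pi)\|=O(\eta^d)$ on $L^2_0$.

The functions $f_i^*$ lie in the range of $\Pi^*$. They are therefore centered sums of generalized eigenfunctions of $K$. By (A), $\xi^0$ and $\xi$ have mean zero and finite moments of all orders. Directly from the definition, for $f\in L^2_0$,
$$\langle\xi^0,f\rangle=(\Pi^*f)(S),\qquad\mathbb E[f(S)\xi^0]=\Pi f.\tag{6}$$

Let $\ell$ be a subgradient of $\Phi|_E$ at $0$, and put $\varphi=\Phi-\Phi(0)-\ell$ on $E$. Then $\varphi$ is convex and non-negative. Since $\varphi(x)+\varphi(-x)=2J(x)$, we have $\varphi\le2J$.

**Lemma 3 (Reduction).** We have $\xi\in E^Z$ almost surely, and
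$$\mathcal V^Z_\Phi(d)=\mathbb E\varphi(P^d\xi)+O(\eta^d).$$

*Proof.* For bounded centered $g$, (6) gives
$$\mathbb E[g(Z)\xi]=\Pi\,\mathbb E[g(Z)\mid S=\cdot\,]\in E^Z.$$
Since $\mathbb E\xi=0$, the left side lies in $E^Z$ for every bounded $g$. So every linear functional vanishing on $E^Z$ vanishes at $\xi$ almost surely.

Let $K^{t_0}$ be Hilbert–Schmidt. Then $K^{t_0}r(s)=\langle1+h_s,r\rangle$, where $h_s\in L^2_0$ and $\mathbb E\|h_S\|^2<\infty$. For $r\in L^2_0$, (6) gives almost surely
$$\langle\Pi h_S,r\rangle=(K^{t_0}\Pi^*r)(S)=(\Pi^*K^{t_0}r)(S)=\langle P^{t_0}\xi^0,r\rangle .$$
By separability, $\Pi h_S=P^{t_0}\xi^0$. Hence, for $d\ge t_0$,
$$\mathbb E[r_a(S_d)\mid Z]=\langle1+P^d\xi+e_d,\ r_a\rangle,\qquad e_d=P^{d-t_0}(I-\Pi)\,\mathbb E[h_S\mid Z].$$
Now $\mathbb E\|e_d\|=O(\eta^d)$, the payoff is Lipschitz, and $\mathbb E\,\ell(P^d\xi)=0$. The claim follows. $\square$

**Lemma 4 (Every visible direction can be reached).** Let $n=\max(1,\dim E)$. There is $c_0>0$, independent of the decision, such that uniformly over $x\in E^Z$ with $\|x\|\le c_0$,
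$$J(P^dx)\le\max_{0\le i<n}\mathcal V^Z_\Phi(d+i)+O(\eta^d).$$

*Proof.* Let $B$ be the set of vectors $\Pi f$, where $f(S)=\mathbb E[g(Z)\mid S]$ with $|g|\le1$ and $\mathbb Eg(Z)=0$. Each such $f$ has $\|f\|\le1$, and $J$ is Lipschitz. So Lemma 1(ii) gives
$$J(P^dy)\le\mathcal V^Z_\Phi(d)+O(\eta^d)$$
uniformly over $y\in B$. By convexity of $J$, the claimed inequality holds on the convex hull of $\bigcup_{i<n}P^iB$.

This hull is symmetric. By Cayley–Hamilton, its span is the smallest $P$-invariant subspace containing $B$. That subspace is $E^Z$, because each $\Pi_\rho|_E$ is a polynomial in $P|_E$. A symmetric convex set spanning $E^Z$ contains a ball of $E^Z$ centered at $0$. $\square$

Suppose $\mathcal S$ is finite and $\eta$ is below every modulus. Then we may take $t_0=1$, and $P$ is nilpotent on the range of $I-\Pi$. So the error terms in Lemmas 3 and 4 vanish for $d\ge|\mathcal S|$.

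## B Deferred proofs for the aging law

We prove Theorem 3. Theorem 2 is the case $Z=S_0$, where the value is non-increasing and equals its envelope. Throughout, orders refer to the spaces $E^Z_\rho$. Constants may depend on the chain, the report, the decision and the cutoff.

### B.1 Two upper bounds

For real $t$, let $G(t)$ act on $E_\rho$ as $\rho^te^{tN}$. Then $P^d=G(d)R^d$ on $E$, and
$$G(t)x=\sum_{\rho>\eta}\ \sum_{i<m_\rho}\frac{t^i\rho^t}{i!}N^i\Pi_\rho x .$$
By Lemma 1(i), for $x\in E^Z$ and $t\ge1$,
$$\varphi(G(t)x)\le2\max_{\rho>\eta,\ i<m_\rho}\omega\big(N^iE^Z_\rho,\ Ct^i\rho^t\|x\|\big).\tag{7}$$

Call a finite $q\ge1$ *admissible* for $X$ if $\omega(X,\varepsilon)\le C\varepsilon^q$ for all $\varepsilon\ge0$. Since $J$ is Lipschitz, $q=1$ is always admissible, and for larger $q$ only small $\varepsilon$ need to be checked. So every $q\in[1,p(X))$ is admissible. If $\omega(X,\varepsilon)\asymp\varepsilon^{p(X)}$, then $p(X)$ is admissible too.

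### B.2 Proof of (E)

Let $0<b<\beta^*$ and choose $\eta<e^{-b}$. For each $\rho>\eta$, choose $q_\rho$ admissible for $E^Z_\rho$ with $q_\rho\mu_\rho>b$. Lemma 3, the bound (7) at $x=R^d\xi$, and the moments of $\xi$ give $\mathcal V^Z_\Phi(d)=O(e^{-bd})$. The envelope obeys the same bound, so its lower exponent is at least $\beta^*$.

Conversely, fix $\rho$ and take $\eta<\rho$. On $E_\rho$ we have $\|P^{-d}\|\le Cd^{m_\rho-1}\rho^{-d}$. So the image under $P^d$ of the $c_0$-ball of $E^Z_\rho$ contains the ball of radius $\varepsilon_d=c\,d^{1-m_\rho}\rho^d$. Lemma 4 gives
$$\widehat{\mathcal V}^Z_\Phi(d)\ge\omega(E^Z_\rho,\varepsilon_d)-O(\eta^d).\tag{8}$$
The function $\omega(E^Z_\rho,\cdot)$ is monotone and $\log\varepsilon_d\sim-\mu_\rho d$. Hence the lower and upper limits of $-\frac1d\log\omega(E^Z_\rho,\varepsilon_d)$ are $p_\rho\mu_\rho$ and $\bar p(E^Z_\rho)\mu_\rho$. When either limit is finite, choose $\eta$ with $\log(1/\eta)$ larger than it. Then (8) bounds the corresponding exponent of the envelope by that limit. Taking the infimum over $\rho$ proves (E). $\square$

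### B.3 Proof of (O)

Choose $\eta<e^{-\beta^*}$ so that no modulus lies in $[\eta,e^{-\beta^*})$. Every critical modulus exceeds $\eta$, since $p_\rho\ge1$.

*Upper bound.* If $\rho$ is critical and $i\le j_\rho$, put $q_{\rho,i}=p_\rho$. This is admissible for $N^iE^Z_\rho$. For every other pair we have $p(N^iE^Z_\rho)\mu_\rho>\beta^*$, and we choose an admissible $q_{\rho,i}$ with $q_{\rho,i}\mu_\rho>\beta^*$. In both cases $(t^i\rho^t)^{q_{\rho,i}}=O(t^\alpha e^{-\beta^*t})$. With $q=\max q_{\rho,i}$, (7) yields
$$\varphi(G(t)x)\le C\,t^\alpha e^{-\beta^*t}\,(1+\|x\|^q),\qquad x\in E^Z,\ t\ge1.\tag{9}$$
By Lemma 3, the value and its envelope are $O(d^\alpha e^{-\beta^*d})$.

*Lower bound.* Take a critical $\rho$ with $j_\rho p_\rho=\alpha$, and write $j=j_\rho$. Let $B_1$ be a ball about $0$ in $E^Z_\rho$, so small that $\|R^{-d}y\|\le c_0$ for all $y\in B_1$ and all $d$. The set $N^jB_1$ contains a ball about $0$ in $N^jE^Z_\rho$. So for large $d$ we can choose $y_d\in B_1$ such that $z_d=d^j\rho^dN^jy_d/j!$ satisfies
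$$J(z_d/2)\ge\omega\big(N^jE^Z_\rho,\ c\,d^j\rho^d\big)\ge c'd^\alpha e^{-\beta^*d}.$$

Write $P^dR^{-d}y_d=G(d)y_d=z_d+z'_d$, where $z'_d$ collects the Jordan terms with $i\ne j$. By Lemma 1(i),
$$J(z'_d)\le\max_{i\ne j}\omega\big(N^iE^Z_\rho,\ Cd^i\rho^d\big)=o\big(d^\alpha e^{-\beta^*d}\big).$$
Indeed, the terms with $i<j$ are $O(d^{ip_\rho}e^{-\beta^*d})$, and those with $i>j$ decay at a strictly larger exponential rate.

Since $z_d/2$ is the midpoint of $z_d+z_d'$ and $-z_d'$, we have $J(z_d+z'_d)\ge2J(z_d/2)-J(z'_d)$. Lemma 4 at $x=R^{-d}y_d$ now gives, for large $d$,
$$\max_{0\le i<n}\mathcal V^Z_\Phi(d+i)\ge c'd^\alpha e^{-\beta^*d}.\tag{10}$$
This proves (O). $\square$

### B.4 Proof of (T)

We use three published facts.

1. The structure $\mathbb R^{\mathbb R}_{\rm an}$ is o-minimal and polynomially bounded (Miller, 1994a). Consequently, a definable function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to $c\varepsilon^p$ for some $c\neq0$ and real $p$ (Miller, 1994b).
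2. The larger structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller, 1994; van den Dries et al., 1994). Consequently, a bounded definable function on a half-line is eventually monotone and has a limit.
3. A sequence of finite convex functions on $\mathbb R^m$ that converges pointwise to a finite limit converges uniformly on compact sets (Rockafellar, 1970, Theorem 10.8).

The separation of a linear orbit into a compact rotation and a definable ray is also used by Almagor et al. (2018).

*Exact orders.* Each function $\omega(N^iE^Z_\rho,\cdot)$ is definable near $0$. By the first fact, it either vanishes near $0$ or is asymptotic to a multiple of a power. The spaces $N^iE^Z_\rho$ decrease with $i$, so their orders are non-decreasing and eventually infinite. Thus $\Phi$ has exact orders, with $j_\rho$ the last index at which the order equals $p_\rho$.

*The limit.* Keep the cutoff of Section B.3, and put $\varphi_t(x)=t^{-\alpha}e^{\beta^*t}\varphi(G(t)x)$ for $x\in E^Z$. The entries of $G(t)$ are polynomials in $t$ times real exponentials, and $G(t)x\to0$. So for fixed $x$, the function $t\mapsto\varphi_t(x)$ is definable in $\mathbb R_{\rm an,exp}$ on a half-line. It is bounded by (9). By the second fact, the limit
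$$\varphi_\infty(x)=\lim_{t\to\infty}t^{-\alpha}e^{\beta^*t}\varphi(G(t)x)\tag{11}$$
exists. It is convex and satisfies $0\le\varphi_\infty(x)\le C(1+\|x\|^q)$. Define
$$F(\gamma)=\mathbb E\,\varphi_\infty(\gamma\xi),\qquad\gamma\in\mathbb G.\tag{12}$$
This function is continuous by dominated convergence.

By the third fact, $\sup_{\gamma\in\mathbb G}|\varphi_d(\gamma\xi)-\varphi_\infty(\gamma\xi)|\to0$ almost surely. By (9), this supremum is at most $C(1+\|\xi\|^q)$, which is integrable. Hence $\mathbb E\varphi_d(R^d\xi)=F(R^d)+o(1)$. Since $\eta<e^{-\beta^*}$, Lemma 3 gives the expansion (5) for $\mathcal V^Z_\Phi$.

*Positivity.* The map $R$ is diagonalizable with eigenvalues of modulus one, so its powers return arbitrarily close to the identity. Every $\gamma\in\mathbb G$ is therefore a limit of $R^d$ along some sequence $d\to\infty$. Along this sequence, (5) and (10) give $\max_{i<n}F(R^i\gamma)\ge c'$. If $\mathcal V^Z_\Phi$ is non-increasing, the maximum in (10) is attained at $i=0$, and so $F(\gamma)\ge c'$. $\square$

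### B.5 Proof of (F)

Take $\eta$ below every modulus, so that the errors in Lemmas 3 and 4 vanish for $d\ge|\mathcal S|$. The lower bound is then (8).

The vector $\xi$ is bounded, and $2\omega(X,\varepsilon)\le\omega(X,2\varepsilon)$ by Lemma 1(i). So (7) gives the upper bound for $\mathcal V^Z_\Phi$. It passes to the envelope because $\sup_{i\ge d}i^{m_\rho-1}\rho^i\le Cd^{m_\rho-1}\rho^d$. The constants inside $\omega$ in (7) and (8) do not depend on the decision.

If $\Phi$ is tame and $\beta^*=\infty$, every order $p_\rho$ is infinite. By the first fact of Section B.4, each $\omega(E^Z_\rho,\cdot)$ vanishes near $0$. The upper bound is then zero for all large $d$. $\square$

## C Concluding remarks and open problems

Theorem 1 is uniform over chains, whereas the constants in Theorems 2 and 3 depend on spectral projections. Two questions remain open.

1. For non-reversible chains, is there a version of (2) with a fixed family of modes and a shift controlled by the mixing time alone?
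2. What replaces (4) when (A) fails? Remark 2 shows that rare states with long memory can then set the exponent, so the answer must involve more than the shape of the payoff near the prior.
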